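# Few Subpowers and the Complexity of Detecting Properties of Quantified Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordeaux, Cadoli and Mancini defined nine "deep" and five "shallow" properties of the values and variables of a Quantified Constraint Satisfaction Problem (QCSP), and showed that detecting them is PSPACE-complete in general. We study these problems for every fixed finite constraint language over a finite set, with equality and constants available and with the permitted domains counted as unary constraints.

If the language has few subpowers, all fourteen properties can be decided in polynomial time. Otherwise shallow fixability, substitutability and interchangeability are coNP-hard, even without universal quantifiers. When arbitrary domains are permitted, as in the original framework, we classify every property except deep removability as polynomial, coNP-complete or PSPACE-complete for every language. Without that assumption we prove a gap: the fourteen problems are all PSPACE-complete or all in $\Pi_3^p$, and $\Pi_3^p$-completeness occurs. Finally, for explicitly listed domains we determine the exact complexity under bounded quantifier alternation.

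## 1. Introduction

### 1.1 Properties of Quantified Constraints

A solver can discard a value that is inconsistent or replaceable, and commit to one that is fixable. Bordeaux, Cadoli and Mancini [2007], hereafter BCM, extended such notions to QCSP by means of *outcomes*, the plays that arise from winning strategies. Their main complexity result is that the properties are PSPACE-complete (their Propositions 11 and 12). For circuits with $k$ quantifier blocks, the first existential, they place five of the deep properties between $\Pi_k^p$ and $\Pi_{k+1}^p$ (their Proposition 13). They do not determine the level of the shallow ones.

### 1.2 Detecting versus Solving

The lower bounds of BCM rest on the fact that a false QCSP has every property vacuously. They show that detection is at least as hard as solving. Detection can in fact be harder. Let $G$ and $H$ be Horn formulae, and consider

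$$\exists p\;\exists x\in\{0,1\}\;\exists z.\quad G(p)\wedge\big(x=1\rightarrow H(p,z)\big).$$

This is a Horn instance, so it is easy to solve. Yet 0 is shallow-substitutable to 1 for $x$ exactly when $G(p)$ entails $\exists z\,H(p,z)$, which is a coNP-complete question. We determine for which languages this difficulty appears, and how large it can become.

### 1.3 Overview of the Results

Section 2 fixes the setting, in which equality and constants are always available. Section 3 relates the properties to the truth problem, and Section 4 develops the tools. Section 5 contains the main results:

- Unless P = NP, the fourteen properties are all tractable exactly when the language, together with its domains, has few subpowers (Proposition 6).
- With arbitrary domains, thirteen of the properties are completely classified (Proposition 7). Deep removability is classified in two of the three cases. In the remaining case it can be polynomial or coNP-complete (Proposition 8).
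- The problems are either all PSPACE-complete or all in $\Pi_3^p$, and this bound is attained (Proposition 9).
- With explicitly listed domains and $k$ blocks, the first existential, the deep properties are $\Pi_k^p$-complete and the shallow ones are $\Pi_{k+1}^p$-complete (Proposition 10).

Section 6 discusses earlier work. All proofs are in the Appendix.

## 2. Quantified Constraint Satisfaction Problems

### 2.1 Templates

Let $A$ be a finite set with at least two elements. A *template* $T=(\Gamma,\mathcal D)$ consists of a finite set $\Gamma$ of relations on $A$ and a family $\mathcal D$ of nonempty subsets of $A$ that contains $A$ and all singletons. An *instance* over $T$ is a sentence

$$\phi:\quad Q_1x_1\in D_1\,\cdots\,Q_nx_n\in D_n.\ C,$$

where each $D_i\in\mathcal D$, and $C$ is a conjunction of constraints using relations of $\Gamma\cup\mathcal D\cup\{=\}$. We write $\mathrm{QCSP}(T)$ for the truth problem and $\mathrm{CSP}(T)$ for its restriction to existential instances.

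The template is *unrestricted* if $\mathcal D$ contains every nonempty subset of $A$; this corresponds to the setting of BCM. It is *plain* if $\mathcal D$ contains only $A$ and the singletons; this is the usual QCSP with constants.

A *$T$-formula* is built from constraints by conjunction and by quantification over members of $\mathcal D$. It may have free variables, and we identify it with the relation it defines. Closed $T$-formulae become instances when put in prenex form. Hardness always refers to polynomial-time many-one reductions.

### 2.2 Outcomes and the Fourteen Properties

A *solution* is a tuple of $\prod_iD_i$ that satisfies $C$. A *strategy* chooses each existential value as a function of the preceding universal values. It is *winning* if all plays that follow it are solutions. The set $\mathsf{out}$ of *outcomes* consists of all plays of all winning strategies.

Fix a variable $x_i$, values $a,b\in D_i$ and a set $Y$ of variables. Write $t[b]$ for the tuple $t$ with its $i$-th entry replaced by $b$. The nine deep properties of BCM are the following.

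| Property | Condition, for all $t,t'\in\mathsf{out}$ |
|---|---|
| inconsistent$(a)$ | $t_i\ne a$ |
| implied$(a)$ | $t_i=a$ |
| determined | $t[c]\notin\mathsf{out}$ for all $c\neq t_i$ |
| dependent$(Y)$ | if $t,t'$ agree on $Y$ then $t_i=t'_i$ |
| d-fixable$(b)$ | $t[b]\in\mathsf{out}$ |
| d-substitutable$(a,b)$ | if $t_i=a$ then $t[b]\in\mathsf{out}$ |
| d-interchangeable$(a,b)$ | d-substitutable in both directions |
| d-irrelevant | $t[c]\in\mathsf{out}$ for all $c\in D_i$ |
| d-removable$(a)$ | if $t_i=a$ then $t[c]\in\mathsf{out}$ for some $c\ne a$ |

For $p\in A^{i-1}$, the *fibre* of $p$ is $V(p)=\{t_i: t\in\mathsf{out},\ t_{<i}=p\}$. The five shallow properties of BCM can be phrased in terms of fibres.

| Property | Condition, for every nonempty fibre $V$ |
|---|---|
| s-fixable$(b)$ | $b\in V$ |
| s-substitutable$(a,b)$ | if $a\in V$ then $b\in V$ |
| s-interchangeable$(a,b)$ | $a\in V$ iff $b\in V$ |
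| s-irrelevant | $V=D_i$ |
| s-removable$(a)$ | $V\neq\{a\}$ |

We call the first eight deep properties *simple*. Deep removability and the five shallow properties are the *covering* properties. The input of each decision problem is the instance together with the arguments of the property.

### 2.3 Algebraic Material

A *polymorphism* of $T$ is an operation on $A$ that preserves every relation of $\Gamma\cup\mathcal D$ when applied coordinatewise. Since $\mathcal D$ contains the singletons, polymorphisms are idempotent: $f(a,\dots,a)=a$. A relation is *invariant* if all polymorphisms preserve it. The template has *few subpowers* if the number of invariant $n$-ary relations is $2^{n^{O(1)}}$. Linear equations and 2-clauses have few subpowers, whereas Horn 3-clauses do not.

We use the following published results.

**(F1)** A nonempty relation is invariant iff an existential $T$-formula defines it [Geiger 1968]. Every $T$-formula is therefore invariant, since a universal quantifier is a finite conjunction of instantiations.

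**(F2)** $T$ has few subpowers iff, for some $k\geq2$, it has a polymorphism $P$ of arity $k+3$ satisfying

$$P(x,x,y,\ z,y,\dots,y)=y,\qquad P(y,x,x,\ y,\dots,y,z,y,\dots,y)=y,\tag{1}$$

where the second identity holds with $z$ in each position $l+3$, $2\le l\le k$ [Berman et al. 2010; Kearnes and Szendrei 2012]. In this case $\mathrm{CSP}(T)$ is in P [Idziak et al. 2010].

**(F3)** Let $\mathcal V$ be the variety generated by $A$ with the polymorphisms as operations. If $\mathcal V$ is congruence modular, then $T$ has few subpowers [Barto 2018]. A variety is congruence modular iff all its algebras have the *shifting property* [Gumm 1983]: for congruences with $\alpha\cap\beta\subseteq\gamma$, the relations $a\,\alpha\,b$, $c\,\alpha\,d$, $a\,\beta\,c$, $b\,\beta\,d$ and $a\,\gamma\,b$ imply $c\,\gamma\,d$.

**(F4)** A *Boolean factor* of $T$ is a pair $\emptyset\ne U\subsetneq B\subseteq A$ such that every relation on $B$ given by a Boolean combination of conditions $y_l\in U$ is invariant. If $T$ has no Boolean factor, then $\mathrm{CSP}(T)$ is in P [Bulatov 2017; Zhuk 2020].

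**(F5)** Call an unrestricted template *tame* if on each two-element subset some polymorphism restricts to a semilattice, majority or minority operation. Then $\mathrm{CSP}(T)$ is in P [Bulatov 2011]. If an unrestricted template is not tame, there is a two-element subset on which all polymorphisms are projections [Post 1941], so that all relations on this subset are invariant.

**(F6)** For a finite language over a finite set, with all variables ranging over the whole set, the truth problem is PSPACE-complete or in $\Pi_2^p$ [Zhuk 2024].

No projection satisfies (1). Hence a template with few subpowers has no Boolean factor, and is tame if it is unrestricted.

## 3. Relations between the Properties and Truth

A tuple of length $j$ is *winning* if it satisfies the $T$-formula

$$W_j(x_1,\dots,x_j):\quad \bigwedge_{l\le j}x_l\in D_l\ \wedge\ Q_{j+1}x_{j+1}\in D_{j+1}\cdots Q_nx_n\in D_n.\ C .$$

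**Proposition 1.** *A tuple $t$ is an outcome iff all its prefixes, including the empty one and $t$ itself, are winning. Likewise, $a\in V(p)$ iff all prefixes of $(p,a)$ are winning.*

Outcomes and fibres are thus defined by $T$-formulae of polynomial size.

**Proposition 2.** *Let $T$ be a template.*

1. *The complement of $\mathrm{QCSP}(T)$ reduces to each of the fourteen properties.*
2. *For each simple property, one can compute in polynomial time a list of closed $T$-formulae such that the property fails iff one of them is true.*
3. *Each covering property is a conjunction of boundedly many inclusions $R\subseteq S_1\cup\dots\cup S_r$, where $r\le|A|$ and $R,S_1,\dots,S_r$ are $T$-formulae computable in polynomial time. It therefore belongs to $\mathrm{coNP}^{\mathrm{QCSP}(T)}$.*

*If the instance is existential, so are the formulae in 2 and 3.*

Deep removability has to be treated apart from the other deep properties, for the following reason.

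**Example.** Consider $\exists x\in\{0,1,2\}\ \forall y\in\{1,2\}.\ x=0\vee x=y$. Its outcomes are $(0,1)$ and $(0,2)$. In each of them, $x$ can be changed so as to give another *solution*, but not so as to give another *outcome*. So 0 is not deep-removable, and removing it makes the instance false. This shows that the removability clauses of Propositions 2 and 3 in the arXiv version of BCM do not hold. We do not use them.

## 4. Reasoning with a Fixed Template

### 4.1 Positive Results

We first need the tractability of the truth problem. This is essentially known (see Section 6.1), and we include a short proof that covers both cases.

**Proposition 3.** *If $T$ has few subpowers, or is unrestricted and tame, then $\mathrm{QCSP}(T)$ is in P.*

By itself, this places the covering properties only in coNP. The next result removes the nondeterminism by eliminating negation.

**Proposition 4.** *Let $T$ have few subpowers. Given a $T$-formula $S$ with $n$ free variables, one can compute in polynomial time a list of $T$-formulae whose union is $A^n\setminus S$. Consequently, for every fixed $r$, inclusions $R\subseteq S_1\cup\dots\cup S_r$ between $T$-formulae can be decided in polynomial time.*

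### 4.2 Negative Results

Every other template can simulate monotone Boolean formulae succinctly. We write $[s\in U]$ for the truth value of $s\in U$.

**Proposition 5.** *Suppose that $T$ does not have few subpowers. Then there are $m\geq1$ and sets $\emptyset\ne U\subsetneq B\subseteq A^m$ with the following property. From any Boolean formula $M(X_1,\dots,X_q)$ built with $\wedge$ and $\vee$, one can compute in polynomial time an existential $T$-formula defining*

$$\{(s_1,\dots,s_q)\in B^q:\ M([s_1\in U],\dots,[s_q\in U])\text{ is true}\}.$$

## 5. Complexity Results

### 5.1 The Boundary of Tractability

**Proposition 6.** *Let $T$ be any template.*

1. *If $T$ has few subpowers, all fourteen properties are in P.*
2. *Otherwise shallow fixability, substitutability and interchangeability are coNP-hard, even on true existential instances. If $T$ is unrestricted, this holds for all five shallow properties.*
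3. *If $T$ has a Boolean factor, shallow fixability, substitutability and interchangeability are $\Pi_2^p$-hard, even on true existential instances.*

This criterion does not require a classification of $\mathrm{QCSP}(T)$ itself. With Proposition 2 and (F4), it also classifies these three shallow properties for ordinary CSP with constants. They are in P with few subpowers, $\Pi_2^p$-complete with a Boolean factor, and coNP-complete in all other cases.

### 5.2 Arbitrary Domains

**Proposition 7.** *For every unrestricted template, the complexities are as follows.*

| Template | Eight simple properties | Five shallow properties | Deep removability |
|---|---|---|---|
| few subpowers | in P | in P | in P |
| tame, without few subpowers | in P | coNP-complete | in coNP |
| not tame | PSPACE-complete | PSPACE-complete | PSPACE-complete |

Both natural possibilities occur for the one entry that is not exact.

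**Proposition 8.** *In the middle row of Proposition 7, deep removability is in P whenever $|A|=2$. It is coNP-complete for the unrestricted template of all relations of arity at most five on $\{0,1,2\}$ that are preserved by $\min$.*

### 5.3 A Gap below PSPACE

**Proposition 9.**

1. *For every template, either all fourteen properties are PSPACE-complete, or the simple ones are in $\Sigma_2^p$ and the covering ones are in $\Pi_3^p$.*
2. *There is a plain template on five elements for which the simple properties are $\Sigma_2^p$-complete, and shallow fixability, substitutability, interchangeability and irrelevance are $\Pi_3^p$-complete.*

Detection thus reaches the third level of the polynomial hierarchy. By (F6), the truth problem of a finite language is never complete for that level unless the hierarchy collapses.

### 5.4 Bounded Alternation

We now return to general encodings. We assume only that the domains are listed explicitly and that solutions can be recognized in polynomial time.

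**Proposition 10.** *Consider instances with $k$ quantifier blocks, where $k$ is fixed.*

1. *If the first block is existential, all nine deep properties are $\Pi_k^p$-complete and all five shallow properties are $\Pi_{k+1}^p$-complete. For variables outside the first block, the shallow properties are in $\Pi_k^p$.*
2. *If the first block is universal and $k\ge2$, the deep properties are $\Sigma_k^p$-complete. The shallow properties are complete for $\mathrm{coD}_k^p=\{L\cup L': L\in\Sigma_k^p,\ L'\in\Pi_k^p\}$.*

*The lower bounds hold for Boolean circuits. When the last block is existential, they also hold for every unrestricted template that is not tame.*

## 6. Concluding Remarks

### 6.1 Related Works

The definitions, the reduction in Proposition 2(1), and the use of solutions in place of outcomes for deep substitutability come from BCM. The same authors studied the unquantified deep properties, including tractable Boolean classes, in [Bordeaux et al. 2008]. Proposition 1 expresses in formulae the And/Or-tree view of Bordeaux and Monfroy [2002]. The truth problem with arbitrary domains was classified by Bodirsky and Chen [2009], and our proof of Proposition 3 is a form of the collapsing method of Chen [2008].

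The closest classifications concern the comparison of two formulae. Bauland et al. [2010] treat equivalence of quantified Boolean constraints. Bova, Chen and Valeriote [2013] obtain a P/coNP/$\Pi_2^p$ trichotomy for containment of existential formulae, conditional on two conjectures that have since been proved. Our boundaries in the existential case are the same as theirs. Proposition 5 adapts their use of pentagons, in a form close to the special pentagons of Opršal [2018].

Their classification does not directly give ours, for two reasons. A shallow property compares instantiations of a single variable in a single formula, so hardness is needed for a special case of containment. Removability is containment in a *union*, so the algorithm must handle more than containment. The membership test behind Proposition 4 is the fork argument from the theory of few subpowers [Berman et al. 2010; Kearnes and Szendrei 2012; Bulatov et al. 2019]. What we add is its use to describe complements, and hence to handle unions.

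Proposition 9(1) rests on Zhuk's dichotomy. The example in 9(2) borrows paired control variables and an escape value from his $\Pi_2^p$-complete language [Zhuk 2024]. Its upper bound uses an idea of Zhuk and Martin [2022], namely to play as if all future universal moves were equal to a fixed value.

### 6.2 Conclusion

For languages with equality and constants, and assuming P ≠ NP, few subpowers is exactly the condition under which the whole framework of BCM is tractable. Three questions are not settled here: the classification of deep removability in the middle row of Proposition 7, the exact complexity of the properties for every template with restricted domains, and the case of languages without constants.

## Appendix: Proofs of the Propositions

### Proof of Proposition 1

If $t$ is a play of a winning strategy, that strategy wins from each prefix of $t$.

Conversely, suppose that all prefixes of $t$ are winning. Follow $t$ for as long as the opponent does. If the opponent first deviates at $x_{j+1}$, the resulting position is still winning, because $t_{\le j}$ is winning and $x_{j+1}$ is universal. From there, follow any winning continuation. This strategy is winning and has $t$ as a play.

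The statement on fibres follows, because every winning tuple of length less than $n$ has a winning extension by one value. ∎

### Proof of Proposition 2

(1) Take $a\neq b$ and add a fresh existential variable $x\in A$. If $x$ is unconstrained, it is determined, or dependent on the other variables, iff there is no outcome. Now add the constraint $x=a$. Then inconsistency and removability of $a$, implication and fixability of $b$, substitutability and interchangeability of $(a,b)$, and irrelevance each hold iff there is no outcome. This applies to both the deep and the shallow versions.

(2) By Proposition 1, $O=\bigwedge_{j\le n}W_j$ defines $\mathsf{out}$. Inconsistency fails iff $\exists t\,(O(t)\wedge t_i=a)$. Implication fails iff this sentence holds with some other value in place of $a$. Dependence fails iff, for some $c\ne d$,

$$\exists t,t'.\ O(t)\wedge O(t')\wedge t|_Y=t'|_Y\wedge t_i=c\wedge t'_i=d .$$

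Determinacy is dependence on all the other variables.

For deep substitutability, suppose that $t[b]$ is a solution for every outcome $t$ with $t_i=a$. We show that each such $t[b]$ is an outcome. Its prefixes of length less than $i$ are those of $t$. For $j\ge i$, take a winning strategy with play $t$. All its plays extending $t_{\le j}$ are outcomes with $i$-th entry $a$, so they remain solutions when that entry is changed to $b$. The same continuation therefore wins from $t[b]_{\le j}$, and Proposition 1 applies.

Hence substitutability fails iff there is an outcome $t$ with $t_i=a$ such that $t[b]$ violates a constraint. Enumerate the constraints and the boundedly many assignments to their variables for which this happens. For each, write the sentence saying that some outcome with $t_i=a$ extends the assignment. Deep fixability, interchangeability and irrelevance are conjunctions of substitutabilities.

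(3) Put $\Theta=\bigwedge_{j\le i}W_j$. Let $\Theta_c$ and $O_c$ result from $\Theta$ and $O$ by fixing $x_i$ to $c$. Then:

- shallow substitutability is $\Theta_a\subseteq\Theta_b$, and shallow fixability, interchangeability and irrelevance are conjunctions of such inclusions;
- shallow removability is $\Theta_a\subseteq\bigcup_{c\ne a}\Theta_c$;
- deep removability is $O_a\subseteq\bigcup_{c\ne a}O_c$.

A counterexample to an inclusion can be guessed and then checked with the oracle. ∎

### Proof of Proposition 3

Under either hypothesis, for each $D\subseteq A$ with $|D|\geq2$ there are $b\in D$ and a polymorphism $f$, of some arity $r$, such that

$$\text{for each } l\le r \text{ there is } d^l\in D^r \text{ with } f(d^l)=b \text{ and } d^l_l\ne b.\tag{2}$$

With few subpowers, take $a\neq b$ in $D$ and put $x=z=a$, $y=b$ in (1). In the tame case, take the operation given on a two-element subset of $D$. Let $b$ be its absorbing element if it is a semilattice operation, and either element otherwise. Fix these choices and write $D^-=D\setminus\{b\}$.

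For this proof, allow universal variables to have arbitrary nonempty domains. Suppose that $y_1,\dots,y_r$ are distinct universal variables of $\phi$ with domain $D$. Let $\phi_l$ be $\phi$ with the domain of $y_l$ reduced to $D^-$. We claim that $\phi$ is true iff every $\phi_l$ is true.

One direction is clear. For the other, run winning strategies for $\phi_1,\dots,\phi_r$ in parallel. When the opponent plays $y_l=b$, give the move $d^l_h$ to the $h$-th game. This is legal by (2). Copy every other universal move to all the games. At an existential variable, play $f$ of the $r$ answers. By idempotence and (2), the resulting play is $f$ applied to $r$ solutions. It therefore satisfies the constraints and respects the existential domains, which proves the claim.

Let $r_0$ bound the arities used, and apply the claim for as long as possible. In each resulting sentence, every universal domain lies on the chain $D\supset D^-\supset D^{--}\supset\cdots$ of its original domain, and fewer than $r_02^{|A|}$ universal variables have a non-singleton domain. Conversely, $\phi$ implies every sentence of this form.

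Each chain ends in a fixed singleton, so there are only polynomially many sentences of this form. Expanding their boundedly many nontrivial universal quantifiers turns each into an instance of $\mathrm{CSP}(T)$ of linear size. These are solved by (F2) or (F5). ∎

### Proof of Proposition 4

Take $P$ and $k$ as in (1). Let $S^i$ be the projection of $S$ to its first $i$ coordinates. Call $(c,d)$ an *$i$-fork* if $(u,c),(u,d)\in S^i$ for some $u$. We claim that $t\notin S$ iff one of the following holds:

- (a) $t|_I\notin S|_I$ for some set $I$ of fewer than $k$ coordinates, possibly empty;
- (b) for some $i$ and $c$, $(t_{<i},c)\in S^i$ and $(c,t_i)$ is not an $i$-fork.

If $t\in S$, both conditions clearly fail. Suppose that $t\notin S$ and both fail. Then $S$ is nonempty, by the case $I=\emptyset$ of (a). Let $i$ be least with $t_{\le i}\notin S^i$, and write $t_{\le i}=(p,d)$. By minimality, $(p,c)\in S^i$ for some $c$. Since (b) fails, $(u,c),(u,d)\in S^i$ for some $u$.

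We show by induction on $|I|$ that for every $I\subseteq\{1,\dots,i-1\}$, some $w^I\in S^i$ agrees with $(p,d)$ on $I\cup\{i\}$. For $|I|\le k-2$ this holds because (a) fails. Otherwise choose distinct $j_2,\dots,j_k\in I$ and put

$$w^I=P\big((p,c),(u,c),(u,d),\ (p,c),\ w^{I\setminus\{j_2\}},\dots,w^{I\setminus\{j_k\}}\big).$$

This tuple belongs to $S^i$ by (F1). Its $i$-th entry is $P(c,c,d,c,d,\dots,d)=d$. At a coordinate $j\in I$, the first four arguments are $p_j,u_j,u_j,p_j$, and at most one later argument differs from $p_j$. The second identity of (1) then gives the value $p_j$.

Taking $I=\{1,\dots,i-1\}$ yields $(p,d)\in S^i$. This contradiction proves the claim.

Membership in a projection, and being an $i$-fork, are expressed by closed $T$-formulae. By Proposition 3 we can therefore compute all forks and all projections to fewer than $k$ coordinates. Output the formula $t|_I=e$ for each such $I$ and each $e\notin S|_I$. Output also the formula $S^i(t_{<i},c)\wedge t_i=d$ for each $i$ and each pair $(c,d)$ that is not an $i$-fork. By the claim, the union of these formulae is $A^n\setminus S$.

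Finally, $R\not\subseteq S_1\cup\dots\cup S_r$ iff $\exists t\,(R\wedge N_1\wedge\dots\wedge N_r)$ is true for some choice of $N_l$ from the list computed for each $S_l$. For fixed $r$ there are polynomially many choices, and Proposition 3 decides each of them. ∎

### Proof of Proposition 5

Let $F$ be the set of binary polymorphisms, viewed as an invariant relation of arity $m=|A|^2$. Let $\pi,\rho\in F$ be the first and second projections. Define the invariant relation $S\subseteq F^3$ as the set of triples

$$\big(g(\pi,\pi,\rho,\rho,\rho,\rho),\ \ g(\pi,\rho,\pi,\rho,\pi,\rho),\ \ g(\pi,\rho,\pi,\rho,\rho,\pi)\big),$$

where $g(v_1,\dots,v_6)$ ranges over the 6-ary polymorphisms. Write $S_s=\{(u,w):(s,u,w)\in S\}$. By idempotence:

- each $S_s$ is reflexive, since $g=s(u(v_1,v_2),u(v_3,v_4))$ gives $(s,u,u)$;
- $S_\rho=F^2$, since $g=u(w(v_3,v_5),w(v_6,v_4))$ gives $(\rho,u,w)$.

Let $E_s$ be the transitive closure of $S_s$. It equals the $|F|$-fold composition of $S_s$. Hence the relation $E=\{(s,u,w):(u,w)\in E_s\}$ has an existential definition.

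*We show that $(\pi,\rho)\notin E_\pi$.* Consider any algebra of $\mathcal V$, with congruences and elements as in the hypothesis of the shifting property. If $g$ witnesses $(u,w)\in S_\pi$, then $g(x,x,y,y,y,y)=x$ is an identity of $\mathcal V$. We obtain

$$u(c,d)=g(c,d,c,d,c,d)\ \beta\ g(c,d,a,b,a,b)\ \gamma\ g(c,d,a,b,b,a)\ \beta\ g(c,d,c,d,d,c)=w(c,d).$$

The two outer values of $g$ are $\alpha$-related to $g(c,\dots,c)=c$. The two inner ones are $\alpha$-related to $g(c,c,a,a,a,a)=c$. Both $\beta$-steps therefore lie in $\alpha\cap\beta\subseteq\gamma$, and so $u(c,d)\,\gamma\,w(c,d)$.

If $(\pi,\rho)$ belonged to $E_\pi$, transitivity would give $c\,\gamma\,d$. By (F3), $T$ would then have few subpowers, contrary to the hypothesis.

*The sets $B$ and $U$.* Let $\sigma$ be maximal under inclusion among the relations $E_s$ that omit $(\pi,\rho)$. Put

$$B=\{s\in F:\sigma\subseteq E_s\},\qquad U=\{s\in B:(\pi,\rho)\in E_s\}.$$

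Both sets have existential definitions, using $E$ and constants. We have $\rho\in U$ and $U\ne B$. By maximality, $E_s=\sigma$ for every $s\in B\setminus U$.

*The simulation.* With each $s_l$ constrained to $B$, define formulae $N_M(u,w)$ recursively:

$$N_{X_l}=E(s_l,u,w),\qquad N_{M\wedge M'}=N_M\wedge N_{M'},\qquad N_{M\vee M'}=\exists v.\ N_M(u,v)\wedge N_{M'}(v,w).$$

Fix values of the $s_l$. By induction, $N_M$ is reflexive on $F$, contains $(\pi,\rho)$ if $M$ is true, and is contained in $\sigma$ if $M$ is false. In the step for $\vee$, the true case uses reflexivity and the false case uses the transitivity of $\sigma$.

Thus $N_M(\pi,\rho)\wedge\bigwedge_l s_l\in B$ is the required formula. It has linearly many constraints. ∎

### Proof of Proposition 6

(1) Combine Propositions 2, 3 and 4.

(2) Take $U\subsetneq B\subseteq A^m$ from Proposition 5. Choose $v\in B\setminus U$, and choose $u\in U$ having the longest possible common prefix with $v$. Let $h$ be the first position where they differ, and put $a=u_h$ and $b=v_h$. Define

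$$B'=\{s_h:s\in B,\ s_{<h}=v_{<h}\},\qquad U'=\{s_h:s\in U,\ s_{<h}=v_{<h}\}.$$

Then $a\in U'\subseteq B'$, and $b\in B'\setminus U'$ by the choice of $u$.

We reduce from the tautology problem for a DNF $\Delta(z_1,\dots,z_q)$. Let $\Delta^+$ result from $\Delta$ by replacing each literal $z_j$ by $[s_j\in U]$ and each literal $\neg z_j$ by $[s'_j\in U]$. By Proposition 5 we can express

$$\bigwedge_j\big([s_j\in U]\vee[s'_j\in U]\big)\ \wedge\ \big([s\in U]\vee\Delta^+\big),\tag{3}$$

where $s_j,s'_j,s$ are blocks of $m$ variables ranging over $B$. Fix the first $h-1$ variables of the block $s$ to $v_{<h}$, and call its $h$-th variable $x$. Quantify everything existentially: first the blocks $s_j,s'_j$, then $x$, then all other variables. The instance is true, as we may set every block to $u$.

A fibre of $x$ is nonempty iff the blocks $s_j,s_j'$ lie in $B$ and satisfy the first conjunct of (3). It then equals $B'$ if $\Delta^+$ is true, and $U'$ otherwise.

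If $\Delta$ is a tautology, the first conjunct of (3) implies $\Delta^+$ by monotonicity, so $U'$ does not occur. If $\Delta$ is not a tautology, encoding a falsifying assignment produces the fibre $U'$. Hence s-fixable$(b)$, s-substitutable$(a,b)$ and s-interchangeable$(a,b)$ each hold iff $\Delta$ is a tautology.

If $T$ is unrestricted, give $x$ the domain $\{a,b\}$. The two fibres become $\{a,b\}$ and $\{a\}$, so the equivalence extends to s-removable$(a)$ and s-irrelevant.

(3) Let $U\subsetneq B$ be a Boolean factor, with $a\in U$ and $b\in B\setminus U$. Take a sentence $\forall p\,\exists z.\,\Phi$ with $\Phi$ in 3-CNF. Use the prefix $\exists p\,\exists x\,\exists z$, constrain all variables to $B$, and read membership in $U$ as truth. For each clause $\kappa$ of $\Phi$, impose $x\in U\vee\kappa$ by a fixed definition from (F1), quantifying its auxiliary variables last.

The fibre over a tuple $p$ with entries in $B$ is $B$ if $\exists z\,\Phi$ holds, and $U$ otherwise. The three properties therefore hold iff the sentence is true. ∎

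### Proof of Proposition 7

The first row is Proposition 6(1). In the second row, the upper bounds follow from Propositions 2 and 3, and the lower bound from Proposition 6(2).

In the third row, (F5) and (F1) give a two-element domain on which every 3-clause has an existential definition. So $\mathrm{QCSP}(T)$ is PSPACE-complete, and Proposition 2 gives both bounds. ∎

### Proof of Proposition 8

When $|A|=2$, deep removability is deep substitutability to the other value, or inconsistency if the domain is a singleton. Both are simple properties.

The three-element template is tame because of $\min$. It does not have few subpowers, because it defines all Horn relations on $\{0,1\}$.

Given a CNF $\Phi$, take a Boolean variable $p_\ell$ for each literal $\ell$. Let $G(p)$ forbid selecting two opposite literals. Let $H(p,z)$ consist of the implications $p_\ell\to z_\kappa$, for each clause $\kappa$ and each $\ell\in\kappa$, together with $\neg\bigwedge_\kappa z_\kappa$. Split this last condition into Horn 3-clauses, using further variables in $z$. Then $G(p)\wedge\neg\exists z\,H$ says that $p$ is a consistent set of literals meeting every clause. So $G$ entails $\exists z\,H$ iff $\Phi$ is unsatisfiable.

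Consider the following instance, where all variables except $x$ range over $\{0,1\}$:

$$\exists p\ \exists x\in\{0,1,2\}\ \forall s\ \exists v\ \exists z.\quad G(p)\wedge\neg(s\wedge v)\wedge\neg(x=1\wedge v)\wedge\big((x=2\wedge s)\to H(p,z)\big).$$

Distribute the last implication over the clauses of $H$. Each constraint then has arity at most five. Within the domains it forbids a single tuple, in which at most one entry is not maximal in its domain. Such a constraint is preserved by $\min$.

By Proposition 1, the outcomes with $x=0$ are exactly the tuples with $x=0$ that satisfy $G(p)\wedge\neg(s\wedge v)$. There are two cases.

- If $v=0$, changing $x$ to 1 gives an outcome.
- If $v=1$, then $s=0$, and changing $x$ to 1 violates a constraint. Changing $x$ to 2 gives an outcome iff the prefix $(p,2)$ is winning, that is, iff $\exists z\,H(p,z)$.

The second case occurs for every $p$ satisfying $G$. So 0 is deep-removable iff $\Phi$ is unsatisfiable. ∎

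### Proof of Proposition 9

**(1)** Let $A^*=\prod_{D\in\mathcal D}D$. For each $r$-ary $R\in\Gamma\cup\mathcal D\cup\{=\}$ and all $D_1,\dots,D_r\in\mathcal D$, form the relation

$$\{(u_1,\dots,u_r)\in (A^*)^r:(u_1(D_1),\dots,u_r(D_r))\in R\}.$$

The truth problem for this finite language is equivalent to $\mathrm{QCSP}(T)$. In one direction, a variable with domain $D$ becomes a variable over $A^*$ of which only coordinate $D$ is read. In the other, a variable over $A^*$ becomes a block of variables with the same quantifier, one for each coordinate.

By (F6), $\mathrm{QCSP}(T)$ is PSPACE-complete or in $\Pi_2^p$. Now apply Proposition 2, using that $\Pi_2^p$ is closed under disjunctions of polynomial length.

**(2)** Let $Z=\{\bot,+,-\}$ and $A=\{0,1\}\cup Z$. Call the values $+$ and $-$ *active*. Let $T$ be the plain template with the following relations:

- (i) $R\cup\{(\bot,\bot,\bot)\}$, for each $R\subseteq\{+,-\}^3$;
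- (ii) $\{(u,v,w)\in Z^3:$ if $u$ and $v$ are active, then so is $w\}$;
- (iii) $\{(y,u)\in A\times Z:$ if $y=0$, then $u$ is active$\}$;
- (iv) $\{(y,u)\in A\times Z:$ if $y=1$, then $u\ne\varepsilon\}$, for each $\varepsilon\in\{+,-\}$.

*Membership.* By Proposition 2, it suffices to show that $\mathrm{QCSP}(T)\in\Pi_2^p$.

We first normalize the instance. Replace each variable with a singleton domain by an existential variable over $A$ with a singleton constraint. An equality between distinct variables makes the instance false if the later one is universal. Otherwise it is eliminated by substituting the earlier variable for the later one. Reject if a universal variable has a singleton constraint or occurs in a position confined to $Z$. Reject also if the singleton constraints of a variable conflict with each other or with such a position.

Treat variables fixed to 0 or 1 as constants. Every other existential variable may be confined to $Z$, since a value in $Z$ triggers nothing in the first position of (iii) or (iv). Constraints having such a variable in that position can then be deleted. Now the existential variables range over $Z$. The first arguments of (iii) and (iv) are universal variables or constants, and universal variables occur nowhere else.

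Constraints of type (i) link the existential variables into connected components $K_1,\dots,K_m$, which we order by their first variables. In any solution, each component is either entirely active or entirely $\bot$.

Let $y$ be an assignment to the universal variables. For $e\in\{0,1\}$, let $y^{j,e}$ be $y$ with all universal variables after the first variable of $K_j$ reset to $e$. Define $\mathcal C_j$, by induction on $j$, as the least set of components that

- is closed under the implications given by the constraints (ii);
- contains each component that has a variable fixed to $+$ or $-$;
- contains each component activated by a constraint (iii) under $y^{j,0}$;
- contains each $K_l$ with $l<j$ and $K_l\in\mathcal C_l$.

This set is computable in polynomial time. It depends only on the universal values that precede the first variable of $K_j$. We claim that the instance is true iff the following $\Pi_2^p$ condition holds.

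> $(*)$ For all $y$ and $j$ with $K_j\in\mathcal C_j$, the component $K_j$ has an active assignment that satisfies its singleton constraints, its constraints (i), and its constraints (iv) under $y^{j,1}$.

Suppose that a winning strategy is given. We show by induction on $j$ that if $K_j\in\mathcal C_j$, then $K_j$ is active in the play against $y$. The plays against $y$, $y^{j,0}$ and $y^{j,1}$ agree up to and including the first variable of $K_j$. So they agree on which of $K_1,\dots,K_j$ are active. The set of components active against $y^{j,0}$ satisfies the four conditions above, the last by the induction hypothesis. It therefore contains $\mathcal C_j$. Hence $K_j$ is active in all three plays, and the play against $y^{j,1}$ supplies the assignment required by $(*)$.

Conversely, assume $(*)$. On reaching the first variable of $K_j$, commit to an assignment given by $(*)$ if $K_j\in\mathcal C_j$, and to $\bot$ on all of $K_j$ otherwise. This choice uses only earlier universal values.

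The set of zeros of $y^{j,0}$ can only shrink as $j$ grows. So $\mathcal C_j$ satisfies the conditions defining $\mathcal C_{j+1}$, and $\mathcal C_1\supseteq\dots\supseteq\mathcal C_m$. Together with the fourth condition, this shows that the active components are exactly those of $\mathcal C_m$. All constraints are then satisfied:

- Constraints (i) hold by construction, and constraints (ii) hold because $\mathcal C_m$ is closed.
- Constraints (iii) hold because every zero of $y$ is a zero of $y^{m,0}$.
- Constraints (iv) hold because every one of $y$ is a one of $y^{j,1}$, and $\bot$ always satisfies them.
- Singleton constraints hold on active components by $(*)$. On the other components they can only prescribe $\bot$.

This proves the claim.

*Hardness.* Take a sentence $\exists p\,\forall q\,\exists z.\,\Phi$, with $\Phi$ a 3-CNF over the truth values $+,-$ and with $p,q$ nonempty. For each variable $v$ of $p$ or $q$, introduce a pair of *controls* $v^+,v^-$ ranging over $A$.

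Call a list of pairs *armed* if each pair contains a 0. We can express "if the list is armed, then $u$ is active". To do so, let both members of each pair activate an auxiliary variable through (iii), and combine these variables along a chain of constraints (ii). The instance has two parts.

- *Part 1.* Join the variables $p,q,z$ into one component and impose the clauses of $\Phi$, using (i). For each $v$ in $p$ or $q$, add $v^+=1\to v\ne-$ and $v^-=1\to v\ne+$. Require the component to be active if the list of all control pairs is armed.
- *Part 2.* Form a second component, with a variable $v'$ for each $v$ in $p$. Using (i) and auxiliary variables, require that some $v'$ equals $+$ when the component is active. Add $v^+=1\to v'\ne+$ and $v^-=1\to v'\ne+$. Require the component to be active if the control pairs of $p$, together with the pair $(x,x)$, are armed.

The prefix quantifies the controls of $p$ existentially, then $x\in A$ existentially, then the controls of $q$ universally, and finally all other variables existentially. The two parts share only the controls of $p$.

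Part 2 is unsatisfiable exactly when $x=0$ and each control pair of $p$ consists of a 0 and a 1. Such controls encode an assignment to $p$.

For controls of this kind, Part 1 can be won iff that assignment satisfies $\forall q\,\exists z\,\Phi$. Indeed, the opponent can encode any assignment to $q$, which gives one direction. For the other, an unarmed move is answered with $\bot$ on the component. An armed move has at most one 1 in each pair, so it imposes only a partial assignment to $q$, which we complete arbitrarily.

The nonempty fibres of $x$ are therefore $A$ or $A\setminus\{0\}$, and the latter occurs iff the given sentence is true. So s-fixable$(0)$, s-substitutable$(1,0)$, s-interchangeable$(1,0)$ and s-irrelevant are $\Pi_3^p$-hard.

Part 1 alone, with $p$ omitted, shows that $\mathrm{QCSP}(T)$ is $\Pi_2^p$-hard. By Proposition 2(1), the simple properties are $\Sigma_2^p$-hard. ∎

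### Proof of Proposition 10

Proposition 1 does not depend on the encoding. For a tuple within the domains, $W_{j+1}$ implies $W_j$ if $x_{j+1}$ is existential, and $W_j$ implies $W_{j+1}$ if $x_{j+1}$ is universal. Let $e_1$ and $e_2$ be the last indices of the first and second blocks.

Since domains are listed explicitly, each property states that all tuples, or all pairs of tuples, pass a polynomial-time test. This test queries membership in $\mathsf{out}$ for a deep property, and membership in fibres for a shallow one.

*Membership, first block existential.* The condition $W_{e_1}$ implies all the earlier ones, and each $W_j$ with $j\ge e_1$ has at most $k-1$ blocks. So membership in $\mathsf{out}$ is decidable in polynomial time with a $\Sigma_{k-1}^p$ oracle. The same holds for the fibres of a variable outside the first block. This gives the $\Pi_k^p$ bounds. For an arbitrary variable a $\Sigma_k^p$ oracle suffices, which gives $\Pi_{k+1}^p$.

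*Membership, first block universal.* Every property holds if $\phi$ is false, and falsity is a $\Sigma_k^p$ condition. If $\phi$ is true, the conditions $W_j$ with $j\le e_1$ hold automatically within the domains. Fibres can then be tested with a $\Sigma_{k-1}^p$ oracle. Thus a shallow property holds iff $\phi$ is false or a $\Pi_k^p$ condition holds.

For outcomes, $W_{e_2}$ implies $W_j$ for $e_1\le j\le e_2$. The conditions that remain to be tested have at most $k-2$ blocks. Thus a deep property holds iff $\phi$ is false or a $\Pi_{k-1}^p$ condition holds, and this is in $\Sigma_k^p$.

*Hardness of the deep properties.* Apply the reduction of Proposition 2(1) to a quantified Boolean sentence with $k$ blocks, placing the fresh variable in an existing existential block.

*Hardness of the shallow properties.* For part 1, take a $\Pi_{k+1}$ sentence $\forall p\,\exists z_1\forall z_2\cdots Q z_k.\,\Phi$ and form the instance

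$$\exists p\ \exists x\in\{0,1\}\ \exists z_1\,\forall z_2\cdots Q z_k.\quad x=0\vee\Phi .\tag{4}$$

It has $k$ blocks. The fibre of $p$ is $\{0,1\}$ if $\exists z_1\forall z_2\cdots\Phi$ holds at $p$, and $\{0\}$ otherwise. With $a=0$ and $b=1$, each of the five properties holds iff the given sentence is true.

For part 2, take two $\Pi_k$ sentences $\phi_1$ and $\phi_2=\forall p\,\exists z_1\cdots Qz_{k-1}.\,\Phi$ on disjoint variables. Transform $\phi_2$ as in (4), but keep $p$ universal. The result is a true sentence. Conjoin it with $\phi_1$, merging corresponding blocks and placing $x$ first in the second block. Each shallow property then holds iff $\phi_1$ is false or $\phi_2$ is true, which is a complete problem for $\mathrm{coD}_k^p$.

If the last block is existential, all these matrices can be converted to 3-CNF by adding variables at the end of that block. For an unrestricted template that is not tame, (F5) and (F1) then replace the clauses by existential definitions, again with the new variables at the end. These steps change neither the truth of the instance nor the fibres of $x$. For the deep properties, we perform them before adding the fresh variable. ∎
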